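# Finite-Length Utility-Privacy Trade-off in Privacy-Constrained Source Coding: Second-Order Terms $n^{3/4}$, $n^{5/8}$, and $n^{1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-constrained source coding compresses the public attributes of a database while limiting the leakage of its private attributes. Extending Yamamoto (1983), Shinohara and Yagi (2021) found the first-order trade-off among coding rate, distortion, and leakage for every encoded set containing the public attributes. We refine their theorem for finite memoryless sources, mutual-information leakage, and excess-distortion probability $\varepsilon$. First, we determine the minimum leakage at every blocklength $n\ge2$, up to $O(\log n)$ in the leakage and in $\log M$, where $M$ is the code size, and up to $1/n$ in $\varepsilon$. Second, we find its exact second-order term when $0<\varepsilon<1$, the distortion level is interior, and $\log M=nR+r\sqrt n+o(\sqrt n)$ with $(R,r)$ strictly above the second-order compression limit. No further regularity is assumed. When $R$ equals the rate-distortion function, this term is a multiple of $n^{3/4}$, $n^{5/8}$, or $n^{1/2}$, and two single-letter quantities decide which. At larger rates it is a multiple of $n^{1/2}$. Examples show that all three orders occur, and that encoding one private attribute can change the order.

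## I. Introduction

A released database should describe its public attributes accurately and reveal little about the private attributes correlated with them. Yamamoto [1] posed this as a source coding problem and solved it when the encoder observes either all attributes or only the public ones. Sankar et al. [2] added side information. Shinohara and Yagi [3] allowed any encoded set $\mathcal E$ containing the public attributes and described the achievable regions by one formula. They named the strong converse and finite-length analysis as future work. Their sequel [4] treats leakage to the encoder and the excess-distortion criterion at first order, states a strong converse for the utility-privacy trade-off, and points to second-order analysis as a next step.

The closest results omit either the rate or the privacy constraint. For randomized mechanisms of unlimited rate, Kalantari et al. [5] showed that an excess-distortion probability $\varepsilon$ multiplies the first-order leakage by $1-\varepsilon$; their bounds on the remainder do not match. Saito and Matsushima [6] gave an upper bound on leakage under this criterion. Without privacy, the second-order code size is due to Ingber and Kochman [7] and Kostina and Verdú [8], and the third-order term to Tan [9]. The second-order secrecy results of Cao [10] concern secret keys, a different problem.

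In this paper, we impose both constraints. Theorem 2 reduces the finite-length problem, with logarithmic accuracy, to the formula of [3] evaluated at the type of the source sequence. It implies the theorem of [3] and gives the first-order region for every $\varepsilon\in[0,1)$. Theorem 3, the main result, gives the second-order leakage at interior distortion levels, for $0<\varepsilon<1$ and code sizes strictly above the second-order compression limit.

At the minimum rate, this term can be much larger than $\sqrt n$. A fixed-length code must accommodate the hardest type that it serves, so the other types have a spare rate $\delta$ of order $n^{-1/2}$. We show that this spare rate lowers the leakage per symbol by an amount of order $\delta^{1/2}$, of order $\delta^{3/4}$, or at most of order $\delta$.

The finite-length proof uses the method of types [11] in the manner of [7]. Discarding the costliest $\varepsilon$-fraction of source sequences is the cutoff idea of Kostina et al. [12]. Fractional-power expansions of optimal values are a known phenomenon in optimization without Lagrange multipliers [13]. Here we identify all the exponents and their coefficients through two nested linear programs, allowing nonunique test channels and unused reproduction letters.

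## II. Notation and System Model

### A. Source

The attribute set $\mathcal K$ is the disjoint union of a public part $\mathcal R$ and a private part $\mathcal H$. The database consists of $n$ independent copies of a record $X_{\mathcal K}$ with finite alphabet. We fix an encoded set $\mathcal R\subseteq\mathcal E\subseteq\mathcal K$ and write
$$X=X_{\mathcal E},\qquad S=X_{\mathcal H}.$$
Letters of probability zero are removed from their alphabets $\mathcal X$ and $\mathcal S$. Let $P$ be the law of $X$, let $W$ be the channel from $X$ to $S$, and let $Q_n$ be the type of $X^n$. The output law of $W$ with input law $Q$ is $QW$.

Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\Phi$ is the standard normal distribution function. We use $\langle\cdot,\cdot\rangle$ for the standard inner product and $\|\cdot\|$ for the $\ell_1$ norm.

### B. Encoder and Decoder

Let $\mathcal Y$ be a finite reproduction alphabet. A code is a pair of deterministic maps
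$$f_n:\mathcal X^n\to\{1,\dots,M_n\},\qquad g_n:\{1,\dots,M_n\}\to\mathcal Y^n.$$
We put $J_n=f_n(X^n)$ and $Y^n=g_n(J_n)$.

### C. Measure of Coding Rate, Utility, and Privacy

The coding rate is $\frac1n\log M_n$. The distortion $d(x,y)\in[0,\infty)$ depends on $x$ only through $x_{\mathcal R}$, and $d(x^n,y^n)=\sum_i d(x_i,y_i)$. Utility is measured by the expected distortion or by the excess-distortion probability $\Pr\{d(X^n,Y^n)>nD\}$. Privacy is measured by the leakage
$$I(S^n;J_n)=nH(S)-H(S^n|J_n),$$
which is equivalent to the equivocation used in [3].

## III. Problem Formulation and Main Theorem

### A. Achievable Region

A distribution $\pi$ on $\mathcal X\times\mathcal Y$ is always extended to $S$ as $\pi(x,y)W(s|x)$. Its conditional law of $X$ given $Y=y$ is denoted by $\pi_y$. With $\min\emptyset=\infty$, put
$$\Lambda(Q,R,D)=\min\{I_\pi(S;Y):\ \pi_X=Q,\ I_\pi(X;Y)\le R,\ \langle\pi,d\rangle\le D\}.\tag{1}$$
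In terms of leakage, the known result reads as follows.

**Theorem 1 (Shinohara and Yagi [3]).** Rate $R$, expected distortion $D$ per symbol, and leakage $L$ per symbol are asymptotically achievable if and only if $L\ge\Lambda(P,R,D)$. □

**Definition 1.** $L_n^*(M,D,\varepsilon)$ is the minimum of $I(S^n;J_n)$ over codes with at most $M$ codewords and $\Pr\{d(X^n,Y^n)>nD\}\le\varepsilon$. A tuple $(R,D,L)$ of nonnegative numbers is **$\varepsilon$-achievable** if, for every $\eta>0$ and all large $n$,
$$L_n^*(\lfloor e^{n(R+\eta)}\rfloor,D+\eta,\varepsilon+\eta)\le n(L+\eta).\qquad\square$$

We also recall some rate-distortion theory. Let $R(D)$ be the rate-distortion function of $X_{\mathcal R}$, which is also that of $X$. We call $D$ **interior** if
$$\mathbb E\big[\min_y d(X,y)\big]<D<\min_y\mathbb E[d(X,y)].$$
For such $D$ we have $R(D)>0$. The slope $\lambda=-R'(D)>0$ and the tilted information $\jmath(x)$, a function of $x_{\mathcal R}$, satisfy
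$$\mathbb E[\jmath(X)]=R(D),\qquad c(y):=\sum_xP(x)e^{\jmath(x)+\lambda(D-d(x,y))}\le1\quad(y\in\mathcal Y);\tag{2}$$
see [14, Theorem 9.4.1] or [9, Lemma 2]. Put
$$V=\operatorname{Var}\jmath(X),\qquad r_\varepsilon=\sqrt V\,\Phi^{-1}(1-\varepsilon).$$
For $0<\varepsilon<1$, the smallest code meeting the excess-distortion constraint has $\log M=nR(D)+r_\varepsilon\sqrt n+O(\log n)$ [7]–[9].

### B. Main Theorem

**Definition 2.** Let $U$ take values in $(-\infty,\infty]$, with integrable negative part and quantile function $F_U^{-1}$. Its **trimmed mean** is
$$\mathbb E_\varepsilon[U]=\int_0^{1-\varepsilon}F_U^{-1}(t)\,dt,$$
and is $0$ if $\varepsilon\ge1$. □

For $\varepsilon<1$, this is the minimum of $\mathbb E[aU]$ over random weights $a\in[0,1]$ with $\mathbb E[a]=1-\varepsilon$, where $0\cdot\infty=0$. A function of $U$ attains the minimum. If $U\ge0$, the constraint may be relaxed to $\mathbb E[a]\ge1-\varepsilon$.

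**Theorem 2.** There is a constant $c_0$, depending only on the alphabet sizes, with the following property. Let $n\ge2$, $M\ge1$, $D\ge0$, and $0\le\varepsilon<1$. With $R=\frac1n\log M$ and $\gamma_n=c_0\frac{\log n}n$,
$$\mathbb E_{\varepsilon+1/n}[\Lambda(Q_n,R+\gamma_n,D)]-\gamma_n\le\frac{L_n^*(M,D,\varepsilon)}n\le\mathbb E_\varepsilon[\Lambda(Q_n,R-\gamma_n,D)]+\gamma_n.\tag{3}$$
The lower bound also holds for randomized encoders. □

**Corollary 1.** For $0\le\varepsilon<1$, a tuple $(R,D,L)$ is $\varepsilon$-achievable if and only if $L\ge(1-\varepsilon)\Lambda(P,R,D)$. □

**Remark 1.** Appendix C proves the corollary and deduces Theorem 1 from it. The factor $1-\varepsilon$ found in [5] thus persists for rate-limited deterministic encoders. In particular, under Definition 1 the strong converse fails in the leakage coordinate wherever $0<\Lambda<\infty$. We use no result of [4]. □

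We now fix an interior $D$ and define the second-order coefficients. Put
$$B_y(x)=\frac{P(x)e^{\jmath(x)+\lambda(D-d(x,y))}}{c(y)},\qquad\mathcal Y_0=\{y:c(y)=1\}.$$
For an array $w(x,y)$, let $\bar w(y)$ and $\operatorname{Var}_y(w)$ be the mean and variance of $w(\cdot,y)$ under $B_y$. Define
$$\mathcal Q=\Big\{q\ge0:\ \operatorname{supp}q\subseteq\mathcal Y_0,\ \sum_yq(y)B_y=P,\ \sum_yq(y)\bar d(y)=D\Big\}.$$
By Lemma 2 below, the distributions attaining $R(D)$ are exactly $q(y)B_y(x)$ with $q\in\mathcal Q$.

**Definition 3.** Let $w$ be an array, and let $\mathcal A\subseteq\mathcal Y_0$ contain the support of some member of $\mathcal Q$. Consider the following dual pair of linear programs.

- Minimize $\sum_yq(y)\bar w(y)$ over $q\in\mathcal Q$ supported on $\mathcal A$.
- Maximize $\langle P,u\rangle+\mu D$ over $u\in\mathbb R^{\mathcal X}$ and $\mu\in\mathbb R$ such that the residual $\varphi(x,y)=w(x,y)-u(x)-\mu d(x,y)$ satisfies $\bar\varphi\ge0$ on $\mathcal A$.

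With $q$ and $\varphi$ ranging over optimal solutions, put
$$\Sigma(w,\mathcal A)=\min_\varphi\max_q\sum_yq(y)\operatorname{Var}_y(\varphi).\tag{4}$$
Lemma 3 shows that the minimum is attained. □

We apply this definition twice. First, put
$$\ell(x,y)=\sum_sW(s|x)\log\frac{(B_yW)(s)}{(PW)(s)},\qquad\sigma=\sqrt{\Sigma(\ell,\mathcal Y_0)}.\tag{5}$$
From now on, $\varphi=\ell-u-\mu d$ denotes a minimizer in (4) for this pair, and $\mathcal Q^*$ is the set of optimal $q$. Write
$$\mathcal Y_1=\bigcup_{q\in\mathcal Q^*}\operatorname{supp}q,\qquad\mathcal Y_2=\{y\in\mathcal Y_0:\bar\varphi(y)=0\},\qquad v(y)=\operatorname{Var}_y(\varphi).$$
Complementary slackness gives $\mathcal Y_1\subseteq\mathcal Y_2$. Second, if $\sigma=0$, regard $-v$ as an array and put
$$\nu=\sqrt{\Sigma(-v,\mathcal Y_2)}.\tag{6}$$

Finally, let $Z$ be a centered Gaussian vector with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$, and for $r\ge r_\varepsilon$ put
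$$G_\theta(r)=\int_0^{1-\varepsilon}\big(r-\sqrt V\,\Phi^{-1}(t)\big)^\theta\,dt.$$

**Theorem 3.** Let $D$ be interior, $0<\varepsilon<1$, and $\log M_n=nR+r\sqrt n+o(\sqrt n)$. Write
$$L_n^*(M_n,D,\varepsilon)=(1-\varepsilon)\,n\Lambda(P,R,D)+\Delta_n.$$
In Cases 1–3, assume $R=R(D)$ and $r>r_\varepsilon$.

*Case 1.* If $\sigma>0$, then
$$\Delta_n=-\sqrt2\,\sigma\,G_{1/2}(r)\,n^{3/4}+o(n^{3/4}).$$

*Case 2.* If $\sigma=0$ and $\nu>0$, then
$$\Delta_n=-(32/27)^{1/4}\sqrt\nu\,G_{3/4}(r)\,n^{5/8}+o(n^{5/8}).$$

*Case 3.* If $\sigma=\nu=0$, then $\Lambda(P,\cdot,D)$ has a finite right derivative $-\kappa$ at $R(D)$, and $\Delta_n=\mathbb E_\varepsilon[\Psi(Z)]\sqrt n+o(\sqrt n)$, where
$$\Psi(z)=\begin{cases}\langle z,u\rangle-\kappa\,(r-\langle z,\jmath\rangle),&\langle z,\jmath\rangle<r,\\ \infty,&\text{otherwise.}\end{cases}$$

*Case 4.* If $R>R(D)$ and $r\in\mathbb R$, then $\Lambda(\cdot,\cdot,D)$ has a finite directional derivative $\psi(z,r)$ at $(P,R)$ for every $z$ with $\sum_xz(x)=0$, and
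$$\Delta_n=\mathbb E_\varepsilon[\psi(Z,r)]\sqrt n+o(\sqrt n).$$

The same expansions hold if randomized encoders are allowed. □

**Remark 2.** If $\psi(z,r)=\langle z,g\rangle-\kappa r$ is linear in Case 4, the coefficient is
$$-(1-\varepsilon)\kappa r-\sqrt{\operatorname{Var}g(X)}\;\Phi'(\Phi^{-1}(\varepsilon)).$$
Its last term has the form found for variable-length compression in [12]. □

**Remark 3.** At $R=R(D)$, no code exists for large $n$ if $r<r_\varepsilon$. If $r=r_\varepsilon$, existence depends on the $o(\sqrt n)$ term. Since $G_\theta$ is continuous, letting $r\downarrow r_\varepsilon$ sufficiently slowly with $n$ gives a sequence $M_n$ for which the formula of Case 1 or 2 holds with $r=r_\varepsilon$. If $V>0$, then $G_\theta(r_\varepsilon)>0$. The privacy gain then costs nothing in the first two terms of the code size. □

The encoded set enters $\sigma$ as follows. Subscripts indicate the encoded set, and the proof is in Appendix D.

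**Proposition 1.** The set $\mathcal Q^*$ and the value $\Lambda(P,R(D),D)$ do not depend on $\mathcal E$. If $\mathcal Q^*=\{q\}$, then under the law $q(y)B_y(x)$,
$$\sigma_{\mathcal E}^2=\sigma_{\mathcal R}^2+\mathbb E\big[\operatorname{Var}\big(\ell_{\mathcal E}(X_{\mathcal E},Y)-\ell_{\mathcal R}(X_{\mathcal R},Y)\,\big|\,X_{\mathcal E}\big)\big].\qquad\square$$

## IV. Proof of Main Theorem (Theorems 2 and 3)

### A. Proof Preliminaries

We use the following facts from [11, Ch. 2].

- There are at most $(n+1)^{|\mathcal X|}$ types, and each type class satisfies $(n+1)^{-|\mathcal X|}e^{nH(Q)}\le|\mathcal T_Q|\le e^{nH(Q)}$.
- For a joint type $\pi$, each $x^n\in\mathcal T_{\pi_X}$ has joint type $\pi$ with at least $(n+1)^{-|\mathcal X||\mathcal Y|}e^{nH_\pi(Y|X)}$ sequences $y^n$.
- Two distributions on $m$ letters at distance $t\le1/2$ have entropies differing by at most $t\log(m/t)$.

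In the proof of Theorem 2, the constants in $O(\log n)$ depend only on the alphabet sizes.

**Lemma 1.** For any code, possibly with a randomized encoder, let $F$ be a binary function of $(X^n,J_n)$, and put $T=(Q_n,F)$. For a value $t=(Q,f)$ of positive probability, let $\pi^t$ be the average over $i$ of the laws of $(X_i,Y_i)$ given $T=t$. Then
$$\begin{aligned}H(X^n|J_n,T=t)&\le nH_{\pi^t}(X|Y),\\H(S^n|J_n,T=t)&\le nH_{\pi^t}(S|Y),\\H(X^n|S^n,J_n,T=t)&\le nH_{\pi^t}(X|S,Y).\end{aligned}\tag{7}$$
Moreover, the deficits
$$\alpha(t)=nH(Q)-H(X^n|T=t),\qquad\beta(t)=nH(QW)-H(S^n|T=t)$$
are nonnegative, and each has expectation at most $H(T)=O(\log n)$.

*Proof.* Given $(X^n,J_n,T)$, the law of $S^n$ is $W^n(\cdot|X^n)$. Hence the averaged law of $(X_i,Y_i,S_i)$ given $T=t$ is $\pi^t(x,y)W(s|x)$, and $\pi^t_X=Q$. The chain rule, removal of conditioning, and concavity of conditional entropy give (7) and $\alpha,\beta\ge0$. By concavity, $\mathbb E[nH(Q_n)]\le H(X^n)$, so $\mathbb E[\alpha(T)]\le I(X^n;T)\le H(T)$. The same argument applies to $\beta$. □

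The remaining lemmas concern an interior $D$. We write $\Lambda_0=\Lambda(P,R(D),D)$. The letter $C$ denotes constants that depend only on the fixed source, $d$, and $D$, and may change from line to line.

**Lemma 2.** Let $\pi$ have marginals $Q$ and $q$. Put $k(y)=\mathrm{KL}(\pi_y\|B_y)$ and
$$\Gamma(\pi)=\sum_yq(y)\big[k(y)-\log c(y)\big]+\lambda\big(D-\langle\pi,d\rangle\big),$$
$$\delta=\delta(Q,R)=R-\langle Q,\jmath\rangle+\mathrm{KL}(Q\|P).$$
Then $\pi$ is feasible in (1) if and only if $\langle\pi,d\rangle\le D$ and $\Gamma(\pi)\le\delta$. In that case $\delta\ge0$,
$$\sum_yq(y)k(y)\le\delta,\qquad q(\mathcal Y\setminus\mathcal Y_0)\le C\delta,\qquad D-\langle\pi,d\rangle\le\delta/\lambda,\tag{8}$$
and
$$\big|I_\pi(S;Y)-\Lambda_0-\langle Q-P,u\rangle-\langle\pi,\varphi\rangle\big|\le C\big(\delta+\|Q-P\|^2\big).\tag{9}$$

*Proof.* Substituting the definition of $B_y$ gives
$$\Gamma(\pi)=I_\pi(X;Y)-\langle Q,\jmath\rangle+\mathrm{KL}(Q\|P).$$
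This proves the equivalence. For feasible $\pi$, all terms of $\Gamma$ are nonnegative, which gives (8). The definition of $\ell$ likewise gives
$$I_\pi(S;Y)=\langle\pi,\ell\rangle+\sum_yq(y)\mathrm{KL}(\pi_yW\|B_yW)-\mathrm{KL}(QW\|PW).\tag{10}$$
At $(Q,R)=(P,R(D))$ we have $\delta=0$. The feasible distributions are then exactly $q(y)B_y(x)$ with $q\in\mathcal Q$, and their leakage is $\sum_yq(y)\bar\ell(y)$. Linear programming duality gives $\Lambda_0=\langle P,u\rangle+\mu D$. Hence, for general $\pi$,
$$\langle\pi,\ell\rangle=\Lambda_0+\langle Q-P,u\rangle+\mu(\langle\pi,d\rangle-D)+\langle\pi,\varphi\rangle.$$
By data processing, the sum in (10) lies in $[0,\delta]$, and $\mathrm{KL}(QW\|PW)\le C\|Q-P\|^2$. Together with (8), this proves (9). □

**Lemma 3** (proved in Appendix A).

1. For $q\in\mathcal Q$, $z\in\mathbb R^{\mathcal X}$, and $b\in\mathbb R$, there is an array $e$ supported on $\mathcal X\times\operatorname{supp}q$ with $\sum_ye(\cdot,y)=z$, $\langle e,d\rangle=b$, and $\|e\|\le C(\|z\|+|b|)$.

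2. The minimum in (4) is attained. For each minimizer $\varphi^\circ$, there are an optimal $q^\circ$ and a vector $\xi$, supported on $\mathcal A$ and nonnegative outside $\operatorname{supp}q^\circ$, with the following properties. First, $\sum_yq^\circ(y)\operatorname{Var}_y(\varphi^\circ)=\Sigma(w,\mathcal A)$. Second, $h(x,y)=B_y(x)[\xi(y)-q^\circ(y)\varphi^\circ(x,y)]$ satisfies
$$\sum_yh(\cdot,y)=0,\quad\sum_xh(x,\cdot)=\xi,\quad\langle h,d\rangle=0,\quad\langle h,w\rangle=-\Sigma(w,\mathcal A).\tag{11}$$

3. If $\sigma=0$, then $\varphi=0$ on $\mathcal X\times\mathcal Y_1$, and the minimizing $(u,\mu)$ is unique. The linear program underlying (6) has value $0$ and optimal set $\mathcal Q^*$. Moreover, $\nu=0$ if and only if $v=0$ on $\mathcal Y_2$. □

**Lemma 4** (cf. [15]). If $|w(\cdot,y)-\bar w(y)|\le b$, then
$$\sum_x\pi_y(x)w(x,y)\ge\bar w(y)-\sqrt{2\operatorname{Var}_y(w)\,k(y)}-\frac b3k(y).$$

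*Proof.* The variational formula for relative entropy and Bernstein's moment-generating-function bound give, for $0<t<3/b$,
$$\bar w(y)-\sum_x\pi_y(x)w(x,y)\le\frac{k(y)}t+\frac{t\operatorname{Var}_y(w)}{2(1-bt/3)}.$$
Take the infimum over $t$. □

The next lemma is the core of Theorem 3. Its lower bounds are proved in Section IV-B and its upper bounds in Section IV-C.

**Lemma 5.** Take any sequence of pairs $(Q,R)$ such that $\delta=\delta(Q,R)>0$, $\delta\to0$, and $\|Q-P\|=O(\delta)$.

1. If $\sigma>0$, then $\Lambda(Q,R,D)=\Lambda_0-\sigma\sqrt{2\delta}+o(\delta^{1/2})$.
2. If $\sigma=0<\nu$, then $\Lambda(Q,R,D)=\Lambda_0-(32/27)^{1/4}\sqrt\nu\,\delta^{3/4}+o(\delta^{3/4})$.
3. If $\sigma=\nu=0$, then eventually $|\Lambda(Q,R,D)-\Lambda_0-\langle Q-P,u\rangle|\le C\delta$, with $C$ independent of the sequence. □

### B. Proof of Converse Part

**Lower bound in Theorem 2.** Take a code with at most $M$ codewords and excess-distortion probability at most $\varepsilon$. Its encoder may be randomized. In Lemma 1, let $F$ be the indicator of $d(X^n,Y^n)\le nD$. Put $a(Q)=\Pr\{F=1|Q_n=Q\}$, and call $Q$ *retained* if $a(Q)\ge1/n$.

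For a retained $Q$ and $t=(Q,1)$, we have $\langle\pi^t,d\rangle\le D$ and
$$\begin{aligned}\log M&\ge I(X^n;J_n|T=t)\\&\overset{(a)}\ge H(X^n|T=t)-nH_{\pi^t}(X|Y)\\&\overset{(b)}\ge nI_{\pi^t}(X;Y)-(|\mathcal X|+1)\log(n+1),\end{aligned}$$
where

- (a) uses (7);
- (b) holds because every sequence has conditional probability at most $1/(a(Q)|\mathcal T_Q|)\le n/|\mathcal T_Q|$.

For sufficiently large $c_0$, the distribution $\pi^t$ is therefore feasible for $\Lambda(Q,R+\gamma_n,D)$. Consequently,
$$\begin{aligned}I(S^n;J_n)&\ge I(S^n;J_n|T)-H(T)\\&\overset{(c)}\ge\sum_{Q\text{ retained}}\Pr\{T=(Q,1)\}\big[n\Lambda(Q,R+\gamma_n,D)-\beta(Q,1)\big]-H(T)\\&\overset{(d)}\ge n\,\mathbb E_{\varepsilon+1/n}[\Lambda(Q_n,R+\gamma_n,D)]-2H(T),\end{aligned}$$
where

- (c) uses (7) and drops the nonnegative terms for the other values of $T$;
- (d) uses Lemma 1 and the fact that the retained terms have total probability at least $1-\varepsilon-1/n$.

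This proves the lower bound in (3). □

**Lower bounds in Lemma 5.** Section IV-C shows independently that $\limsup\Lambda(Q,R,D)\le\Lambda_0$. Let $\pi$ attain $\Lambda(Q,R,D)$, and put $q=\pi_Y$. Every limit point of $\pi$ attains $\Lambda_0$, so
$$\operatorname{dist}(q,\mathcal Q^*)\to0.\tag{12}$$
By (9), it suffices to bound $\langle\pi,\varphi\rangle$ from below.

Since $\bar\varphi\ge0$ on $\mathcal Y_0$, Lemma 4, (8), and the Cauchy–Schwarz inequality give
$$\langle\pi,\varphi\rangle\ge-\sqrt{2\delta\sum_yq(y)v(y)}-C\delta.$$
By (12), the sum is at most $\sigma^2+o(1)$. This proves the lower bound in part 1.

Now suppose $\sigma=0$, and put
$$\delta_1=\sum_{y\in\mathcal Y_1}q(y)k(y),\quad\delta_2=\delta-\delta_1,\quad\rho=q(\mathcal Y_0\setminus\mathcal Y_2),\quad N=\sum_{y\in\mathcal Y_2}q(y)v(y).$$
On $\mathcal Y_0\setminus\mathcal Y_2$ we have $\bar\varphi(y)>0$, so the bound of Lemma 4 is at least $\bar\varphi(y)/2-Ck(y)$. On $\mathcal Y_1$ we have $v=0$. Hence, for a constant $c_1>0$,
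$$\langle\pi,\varphi\rangle\ge c_1\rho-\sqrt{2\delta_2N}-C\delta.\tag{13}$$
If $\nu=0$, then $N=0$ by Lemma 3, and the lower bound in part 3 follows.

If $\nu>0$, let $\varphi'=-v-u'-\mu'd$ attain the minimum defining $\nu$. Then $\langle P,u'\rangle+\mu'D=0$, and $\varphi'$ has nonnegative mean under $B_y$ for $y\in\mathcal Y_2$. We obtain
$$\begin{aligned}N&\overset{(e)}\le-\langle\pi,\varphi'\rangle+O(\delta)\\&\overset{(f)}\le\sqrt{2\delta_1\sum_{y\in\mathcal Y_1}q(y)\operatorname{Var}_y(\varphi')}+C\sqrt{\delta\,q(\mathcal Y_2\setminus\mathcal Y_1)}+C\rho+O(\delta)\\&\overset{(g)}\le\nu\sqrt{2\delta_1}+o(\sqrt\delta)+C\rho,\end{aligned}$$
where

- (e) uses $v\ge0$, (8), and $\|Q-P\|=O(\delta)$;
- (f) applies Lemma 4 on $\mathcal Y_2$ and boundedness of $\varphi'$ elsewhere;
- (g) uses (12), which in particular gives $q(\mathcal Y_2\setminus\mathcal Y_1)\to0$.

Insert this into (13). Since $c_1\rho-\sqrt{2C\delta\rho}\ge-O(\delta)$,
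$$\langle\pi,\varphi\rangle\ge-\sqrt{2\nu\,\delta_2\sqrt{2\delta_1}}-o(\delta^{3/4}).$$
Subject to $\delta_1+\delta_2=\delta$, the square root is largest at $\delta_1=\delta/3$, where it equals $(32/27)^{1/4}\sqrt\nu\,\delta^{3/4}$. This proves the lower bound in part 2. □

### C. Proof of Direct Part (Achievability)

**Upper bound in Theorem 2.** Put $R'=R-\gamma_n$. We may assume that $\mathbb E_\varepsilon[\Lambda(Q_n,R',D)]$ is finite, which implies $R'\ge0$. Let the weights $a(Q_n)$ attain this trimmed mean.

**Generation of codebook:** For each type $Q$ with $a(Q)>0$, let $\pi$ attain $\Lambda(Q,R',D)$. For each $x$, choose $y(x)$ minimizing $d(x,\cdot)$. Round $n\pi(x,y)$ down for $y\ne y(x)$, and assign the rest of $nQ(x)$ to $y(x)$.

The resulting joint type $\pi^Q$ has marginal $Q$, has distortion at most $D$, and satisfies $\|\pi^Q-\pi\|\le2|\mathcal X||\mathcal Y|/n$. Continuity of entropy gives
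$$nI_{\pi^Q}(X;Y)\le nR'+O(\log n),\qquad nI_{\pi^Q}(S;Y)\le n\Lambda(Q,R',D)+O(\log n).\tag{14}$$
A uniformly drawn sequence of type $\pi^Q_Y$ has joint type $\pi^Q$ with a given $x^n\in\mathcal T_Q$ with probability at least
$$p_Q=(n+1)^{-|\mathcal X||\mathcal Y|}e^{-nI_{\pi^Q}(X;Y)}.$$
After $\lceil(n\log|\mathcal X|+1)/p_Q\rceil$ independent draws, the expected number of unmatched sequences is less than one. Thus some list $\mathcal C_Q$ matches all of $\mathcal T_Q$ and satisfies
$$\log|\mathcal C_Q|\le nI_{\pi^Q}(X;Y)+O(\log n).\tag{15}$$
The codebook is the disjoint union of these lists and one default word. Its size is at most $M$ for sufficiently large $c_0$.

**Encoding and decoding:** Choose any $\lceil a(Q)|\mathcal T_Q|\rceil$ sequences in each $\mathcal T_Q$. Map each chosen sequence to the index of a matching word in $\mathcal C_Q$, and all other sequences to the default index. The decoder outputs the indexed word.

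**Evaluation:** The excess-distortion probability is at most $\varepsilon$. In Lemma 1, let $F$ indicate that $X^n$ was chosen. If $F=0$, then $J_n$ is constant. For $t=(Q,1)$ we have $\pi^t=\pi^Q$, and
$$\begin{aligned}I(S^n;J_n|T=t)&=I(X^n;J_n|T=t)-I(X^n;J_n|S^n,T=t)\\&\overset{(a)}\le\log|\mathcal C_Q|-nI_{\pi^Q}(X;Y|S)+\alpha(t)-\beta(t)\\&\overset{(b)}\le n\Lambda(Q,R',D)+\alpha(t)+O(\log n),\end{aligned}$$
where

- (a) uses (7) and $H(X^n|S^n,T=t)=nH_{\pi^Q}(X|S)-\alpha(t)+\beta(t)$, which follows from $H(S^n|X^n,T=t)=nH_{\pi^Q}(S|X)$;
- (b) uses (14), (15), and $I(X;Y)-I(X;Y|S)=I(S;Y)$.

We have $\Pr\{F=1|Q_n=Q\}\le a(Q)+1/|\mathcal T_Q|$. The second term costs only $O(\log n)$, because for $a(Q)>0$,
$$n\Lambda(Q,R',D)\le nH(Q)\le\log|\mathcal T_Q|+O(\log n).$$
Averaging, and using $I(S^n;J_n)\le I(S^n;J_n|T)+H(T)$ and Lemma 1, proves the upper bound in (3). □

**Upper bounds in Lemma 5.** Fix $0<\eta<1$ and put $\delta'=(1-\eta)\delta$. Choose parameters as follows.

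- In part 1, take $q^\circ,\xi,h$ from Lemma 3 for $(\ell,\mathcal Y_0)$, with $\varphi^\circ=\varphi$. Put $s=\sqrt{2\delta'}/\sigma$ and $\tau=0$.
- In part 2, take $\varphi^\circ,q^\circ,\xi,h$ from Lemma 3 for $(-v,\mathcal Y_2)$. Put $s=\sqrt{2\delta'/3}/\nu$, and define $\tau>0$ by $s\tau^2\nu^2=4\delta'/3$.
- In part 3, take the objects of part 1 and put $s=\tau=0$.

In every part, $q^\circ\in\mathcal Q^*$, $s=O(\delta^{1/2})$, and $\tau=O(\delta^{1/4})$. Define
$$\pi(x,y)=B_y(x)\Big[q^\circ(y)\big(1-s\varphi^\circ(x,y)\big)+s\xi(y)\big(1-\tau\varphi(x,y)\big)\Big]+e(x,y).\tag{16}$$
By (11), the first term has $X$-marginal $P+O(s\tau)$ and distortion $D+O(s\tau)$. Lemma 3 therefore supplies an array $e$ on $\mathcal X\times\operatorname{supp}q^\circ$ such that
$$\pi_X=Q,\qquad\langle\pi,d\rangle=D,\qquad\|e\|=O(\delta+s\tau)=o(\sqrt\delta).$$
Since $\xi\ge0$ outside $\operatorname{supp}q^\circ$, the array $\pi$ is a distribution on $\mathcal X\times\mathcal Y_0$ for small $\delta$.

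We next compute $\Gamma(\pi)$. For $y\in\operatorname{supp}q^\circ$, the residual $\varphi^\circ$ has mean zero under $B_y$. Thus $\pi_Y(y)\to q^\circ(y)$ and $\pi_y/B_y=1-s\varphi^\circ+o(\sqrt\delta)$. Expanding relative entropy gives
$$k(y)=\tfrac12s^2\operatorname{Var}_y(\varphi^\circ)+o(\delta).$$
These letters contribute $\delta'+o(\delta)$, $\delta'/3+o(\delta)$, and $o(\delta)$ in parts 1, 2, and 3, respectively.

The other letters contribute only in part 2. There, each such letter of positive probability lies in $\mathcal Y_2$ and satisfies
$$\pi_Y(y)=s\xi(y),\qquad\pi_y=B_y(1-\tau\varphi),\qquad k(y)=\tfrac12\tau^2v(y)+O(\tau^3).$$
By (11), $\sum_y\xi(y)v(y)=\nu^2$, and $v=0$ on $\operatorname{supp}q^\circ$. Their contribution is therefore $\frac12s\tau^2\nu^2+o(\delta)=2\delta'/3+o(\delta)$.

In every part, $\Gamma(\pi)\le\delta'+o(\delta)$, so $\pi$ is eventually feasible by Lemma 2. In part 1, (11) gives
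$$\langle\pi,\varphi\rangle=-s\sigma^2+O(\delta)=-\sigma\sqrt{2\delta'}+O(\delta).$$
In parts 2 and 3, $\varphi$ vanishes on $\mathcal X\times\operatorname{supp}q^\circ$. Hence $\langle\pi,\varphi\rangle=0$ in part 3, while in part 2
$$\langle\pi,\varphi\rangle=-s\tau\nu^2=-(32/27)^{1/4}\sqrt\nu\,(\delta')^{3/4}.$$
Applying (9) and letting $\eta\downarrow0$ completes the proof of Lemma 5. □

### D. Evaluation of the Second-Order Term

We now prove Theorem 3. Put $\theta=\frac12,\frac34,1,1$ in Cases 1–4, respectively. Let $R_n$ be either of $\frac1n\log M_n\pm\gamma_n$, so that $\sqrt n(R_n-R)\to r$. Define
$$Z_n=\sqrt n\,(Q_n-P),\qquad U_n=n^{\theta/2}\big[\Lambda(Q_n,R_n,D)-\Lambda(P,R,D)\big]=:\Psi_n(Z_n).$$

**Convergence in distribution:** Let $z_n\to z$, where $z_n$ is a possible value of $Z_n$. In Cases 1–3,
$$\sqrt n\;\delta(P+z_n/\sqrt n,R_n)\to r-\langle z,\jmath\rangle.$$
If this limit is negative, then $\Psi_n(z_n)=\infty$ eventually by Lemma 2, and we put $\Psi(z)=\infty$. If it is positive, Lemma 5 gives $\Psi_n(z_n)\to\Psi(z)$ in Cases 1 and 2, with
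$$\Psi(z)=-\sqrt2\,\sigma\,(r-\langle z,\jmath\rangle)^{1/2}\quad\text{and}\quad\Psi(z)=-(32/27)^{1/4}\sqrt\nu\,(r-\langle z,\jmath\rangle)^{3/4},$$
respectively. Appendix B gives the corresponding convergence in Case 3. It also gives convergence for every $z$ in Case 4, with $\Psi=\psi(\cdot,r)$.

In Cases 1–3, $\langle Z,\jmath\rangle\sim\mathcal N(0,V)$ and $r>r_\varepsilon$. Thus $\langle Z,\jmath\rangle\ne r$ almost surely and $\Pr\{\langle Z,\jmath\rangle<r\}>1-\varepsilon$, including when $V=0$. In all four cases, the central limit theorem and the extended continuous mapping theorem [16, Theorem 18.11] yield
$$U_n\Rightarrow\Psi(Z)\ \text{in }(-\infty,\infty],\qquad\Pr\{\Psi(Z)<\infty\}>1-\varepsilon.\tag{17}$$

**Control of the lower tail:** We claim that there is a constant $C'$ such that, for all $(Q,R')$ and $t=\|Q-P\|+|R'-R|$,
$$\Lambda(Q,R',D)\ge\Lambda(P,R,D)-C't^\theta.\tag{18}$$
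Since $\Lambda\ge0$, only small $t>0$ need be considered. In Case 4, the claim follows from the local Lipschitz property in Appendix B.

In Cases 1–3, increase $R'$ to $R(D)+(1+\max|\jmath|)t$. This cannot increase $\Lambda$, and it makes $t\le\delta\le Ct$. Lemma 5 applies to every such sequence with $t\to0$, which proves (18).

It follows that $U_n\ge-C''(1+\|Z_n\|)$ for a constant $C''$. The negative parts of $U_n$ are therefore bounded in $L^2$.

**Convergence of trimmed means:** By (17), the quantile functions of $U_n$ converge almost everywhere on $(0,1-\varepsilon)$ and are eventually uniformly bounded above there. Their negative parts are uniformly integrable. Hence, for $\varepsilon_n=\varepsilon$ or $\varepsilon+1/n$,
$$n\,\mathbb E_{\varepsilon_n}[\Lambda(Q_n,R_n,D)]=(1-\varepsilon)n\Lambda(P,R,D)+n^{1-\theta/2}\big(\mathbb E_\varepsilon[\Psi(Z)]+o(1)\big).$$
Both bounds in (3), multiplied by $n$, thus have this expansion. In Cases 1 and 2, $\Psi(Z)$ is a nondecreasing function of $\langle Z,\jmath\rangle$, so its trimmed mean is the stated multiple of $G_\theta(r)$. This proves Theorem 3. □

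## V. Numerical Calculation

Two examples show that all three orders occur.

**Example 1 (orders $n^{3/4}$ and $n^{1/2}$).** Let the public attribute be $X_1\sim\mathrm{Bernoulli}(p)$, with Hamming distortion and $0<D<p<1/2$. The private attributes are $X_i=X_1\oplus N_i$ for $i=2,3$. The noises are $\mathrm{Bernoulli}(\zeta)$, independent of each other and of $X_1$, with $0<\zeta<1/2$.

The unique distribution attaining $R(D)$ has $X_1=Y\oplus N_1$, where $N_1\sim\mathrm{Bernoulli}(D)$ is independent of $Y\sim\mathrm{Bernoulli}(q_1)$ and $q_1=(p-D)/(1-2D)$. Let $g$ be the logarithm of the probability mass function of $(N_1\oplus N_2,N_1\oplus N_3)$. Checking the four values of $(N_2,N_3)$ gives
$$\log(B_YW)(S)=g(N_2,N_3)+\omega N_1(N_2+N_3-1),\qquad\omega=\log\frac{(1-D)(1-\zeta)^2+D\zeta^2}{(1-D)\zeta^2+D(1-\zeta)^2}.$$
Up to an additive function of $X_{\mathcal E}$, we therefore have
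$$\ell_{\mathcal E}=\omega N_1\Big(2\zeta-1+\sum_{i\in\mathcal E\setminus\mathcal R}(N_i-\zeta)\Big).$$

For $\mathcal E=\mathcal R$, this is a multiple of the distortion $N_1$. Thus $\varphi=0$ and $\sigma=\nu=0$. Moreover, $\jmath(1)>\jmath(0)$ and
$$u(1)-u(0)=(1-2\zeta)\log\frac{\Pr\{S=(0,0)\}}{\Pr\{S=(1,1)\}}>0.$$
Both $\langle Z,u\rangle$ and $\langle Z,\jmath\rangle$ are positive multiples of $Z(1)$. Since $\kappa\ge0$, the coefficient of $\sqrt n$ in Case 3 is at most $\mathbb E_\varepsilon[\langle Z,u\rangle]<0$.

If $m$ private attributes are encoded, Proposition 1 gives
$$\sigma_{\mathcal E}^2=m\,\omega^2\zeta(1-\zeta)\,\mathbb E[\operatorname{Var}(N_1|X_1)]=m\,\omega^2\zeta(1-\zeta)\,\frac{q_1(1-q_1)D(1-D)}{p(1-p)}.$$

**Table I.** Values of $\sigma_{\mathcal E}$ for $p=0.3$ and $\zeta=0.2$.

| Encoded set | $D=0.05$ | $D=0.10$ | $D=0.20$ | Order of $\Delta_n$ |
|---|---|---|---|---|
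| $\{1\}$ | 0 | 0 | 0 | $n^{1/2}$ |
| $\{1,2\}$ | 0.184 | 0.199 | 0.153 | $n^{3/4}$ |
| $\{1,2,3\}$ | 0.261 | 0.282 | 0.217 | $n^{3/4}$ |

At $R=R(D)$, Theorem 1 assigns the same leakage to all three encoded sets. Theorem 3 separates them. Encoding the first private attribute changes the order of the gain, and encoding the second multiplies its coefficient by $\sqrt2$.

**Example 2 (order $n^{5/8}$).** Let the public attributes $X_1,X_2,X_3$ be independent fair bits, and take $\mathcal E=\mathcal R$. One private attribute is $X_1$, independently erased with probability $1/2$. The other equals $X_2$.

The reproduction letters are $(0,*,*)$, $(1,*,*)$, and $(*,0,0)$. Each coordinate costs $0$ if correct, $1$ if wrong, and $\log_3(3/2)$ if starred. Take $D=\frac14+2\log_3\frac32$.

With $\lambda=\log3$ and constant $\jmath=\frac34\log3-\log2$, all three letters have $c(y)=1$. Each $B_y$ is a product $\prod_iB_{y,i}$, in which starred bits are uniform and specified bits agree with $y$ with probability $3/4$. Only the third letter biases $X_2$, so $\mathcal Q=\{(\frac12,\frac12,0)\}$. The identity for $\Gamma$ in Lemma 2 confirms that this distribution attains $R(D)=\jmath>0$. It does not always choose a nearest letter, so $D$ is interior.

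Put $b_i=\log(2B_{y,i}(x_i))$. Then
$$\ell=\tfrac12b_1+b_2,\qquad\lambda d=3\log\tfrac32-b_1-b_2-b_3.$$
The choice $\mu=-\lambda/2$ and $u=\frac32\log\frac32$ gives the residual $\varphi=\frac12(b_2-b_3)$. It vanishes for the first two letters. For the third letter, it has mean zero and positive variance.

This residual is therefore optimal, $\sigma=0$, and $\nu>0$ by Lemma 3. Here $V=0$, so the second-order term has order $n^{5/8}$ for every $r>0$. The gain comes from a reproduction letter that no test channel attaining $R(D)$ uses.

## VI. Conclusion

For finite memoryless sources and every encoded set, we characterized the minimum leakage under an excess-distortion constraint with logarithmic accuracy. At interior distortion levels and above the second-order compression limit, we also determined its second-order term. At the minimum rate, this term is a multiple of $n^{3/4}$, $n^{5/8}$, or $n^{1/2}$, and the encoded set can decide which.

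Theorem 3 does not cover the endpoint distortion levels, although Theorem 2 does. The second-order terms at those levels, and the terms beyond the second order, remain to be determined.

## Appendix A. Proof of Lemma 3

**Part 1.** For $q\in\mathcal Q$, there are $x_0$ and $y',y''\in\operatorname{supp}q$ with $d(x_0,y')\ne d(x_0,y'')$. Otherwise all $B_y$ on the support would coincide, giving $R(D)=0$. This observation is also used in [9].

Place $z$ in column $y'$. Then move a signed amount between $(x_0,y')$ and $(x_0,y'')$ to make $\langle e,d\rangle=b$. This proves part 1. The same two letters show that
$$u(x)+\mu d(x,y)=0\ \text{ on }\mathcal X\times\operatorname{supp}q\quad\Longrightarrow\quad u=0,\ \mu=0.\tag{19}$$

**Part 2.** The primal feasible set is a nonempty polytope, so both programs have optimal solutions. A feasible $q$ and a feasible residual $\chi$ are both optimal exactly when $\bar\chi=0$ on $\operatorname{supp}q$. For optimal pairs, the objective in (4) therefore equals
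$$A(q,\chi)=\sum_{x,y}q(y)B_y(x)\chi(x,y)^2.$$
Restrict $\chi$ to the columns used by at least one optimal $q$. These restrictions form a polyhedron, on which $\max_qA(q,\chi)$ is continuous and coercive. Hence a minimizer $\varphi^\circ$ exists.

The function $A$ is continuous, linear in $q$, and convex in $\chi$. Both optimal sets are convex, and the primal one is compact. Sion's minimax theorem [17] thus gives an optimal $q^\circ$ such that $\varphi^\circ$ minimizes $A(q^\circ,\cdot)$ over the optimal residuals, with value $\Sigma(w,\mathcal A)$.

The constraints of this minimization are linear in $(u,\mu)$: they require $\bar\chi=0$ on $\operatorname{supp}q^\circ$ and $\bar\chi\ge0$ on the rest of $\mathcal A$. Let $\xi$ be their Karush–Kuhn–Tucker multipliers for the objective $A/2$. Then $\xi\ge0$ outside $\operatorname{supp}q^\circ$, and $\xi(y)\bar\varphi^\circ(y)=0$ for every $y$.

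Stationarity in $u$ and $\mu$ says that $\sum_yh(\cdot,y)=0$ and $\langle h,d\rangle=0$. The column sums of $h$ equal $\xi$, because $q^\circ\bar\varphi^\circ=0$. Finally,
$$\langle h,w\rangle=\langle h,\varphi^\circ\rangle=-A(q^\circ,\varphi^\circ)=-\Sigma(w,\mathcal A).$$

**Part 3.** If $\sigma=0$, then $\varphi$ has zero mean and variance for each $y\in\mathcal Y_1$. It vanishes on these columns because $B_y$ has full support. Uniqueness follows from (19).

By complementary slackness, the members of $\mathcal Q$ supported on $\mathcal Y_2$ are exactly those of $\mathcal Q^*$. Each has $\sum_yq(y)v(y)=0$, which proves the claim about the second program.

If $\nu=0$, the minimizing residual $-v-u'-\mu'd$ vanishes on $\mathcal X\times\mathcal Y_1$, where $v=0$. By (19), $u'=0$ and $\mu'=0$. Dual feasibility then forces $v=0$ on $\mathcal Y_2$. Conversely, if $v=0$ on $\mathcal Y_2$, then $(u',\mu')=(0,0)$ is optimal and gives $\nu=0$. □

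## Appendix B. Directional Derivatives in Cases 3 and 4

Define
$$\Xi(Q,b)=\min\{-H_\pi(S|Y):\ \pi_X=Q,\ -H_\pi(X|Y)\le b,\ \langle\pi,d\rangle\le D\}.$$
Conditional entropy is concave in $\pi$, so $\Xi$ is jointly convex. Moreover,
$$\Lambda(Q,R',D)=H(QW)+\Xi(Q,R'-H(Q)).\tag{20}$$
Both entropy terms are smooth near $P$. All neighborhoods and directions below are relative to the probability simplex.

At $(P,R-H(P))$, the difference quotients of $\Xi$ are convex in the direction and decrease as the step decreases. Suppose their limit is finite on an open convex set of directions. Around any point of that set, take a small simplex inside it. For small steps, the quotients are finite at its vertices and hence throughout it.

Pointwise convergence of finite convex functions on an open convex set is locally uniform [18, Theorem 10.8]. By (20), on the corresponding set of directions,
$$\frac{\Lambda(P+tz_t,R+tr_t,D)-\Lambda(P,R,D)}t\to\psi(z,r)\quad\text{whenever }t\downarrow0,\ (z_t,r_t)\to(z,r),\tag{21}$$
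where $\psi$ is finite and convex.

In Case 4, continuity of $R(\cdot)$ at $D$ gives a test channel satisfying both constraints strictly. Thus $\Xi$ is finite near the base point and, being convex, is Lipschitz near it. So $\Lambda(\cdot,\cdot,D)$ is locally Lipschitz, and (21) holds in every direction.

In Case 3, Lemma 5 shows that the limit is finite whenever $r>\langle z,\jmath\rangle$. Hence (21) holds there, and
$$|\psi(z,r)-\langle z,u\rangle|\le C\,(r-\langle z,\jmath\rangle).$$
On each hyperplane $r-\langle z,\jmath\rangle=b>0$, the function $\psi(z,r)-\langle z,u\rangle$ is convex and bounded, and therefore constant. Its value at $z=0$ is $-\kappa b$. This gives the formula for $\Psi$ in Case 3. □

## Appendix C. Proof of Corollary 1 and Recovery of Theorem 1

Suppose $\Lambda(P,R,D)<\infty$, and fix a small $\eta>0$. Apply an optimal test channel to the input law $Q_n$. By continuity, with probability tending to one,
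$$\Lambda(Q_n,R+\eta/2,D+\eta)\le\Lambda(P,R,D)+\eta/2.$$
The upper bound in (3), with tolerance $\varepsilon+\eta$, proves achievability.

For the converse, $\Lambda$ is lower semicontinuous by compactness. If $0\le b<\Lambda(P,R,D)$ and $\eta$ is small, then $\Lambda(Q_n,R+2\eta,D+\eta)\ge b$ with probability tending to one. The lower bound in (3) gives $L+\eta\ge(1-\varepsilon-\eta)b$. Let $\eta\downarrow0$ and then $b\uparrow\Lambda(P,R,D)$.

To recover Theorem 1, note that a $0$-achievable tuple is achievable under expected distortion because $d$ is bounded. Conversely, repeat a fixed code of expected distortion at most $D+\eta$ on independent blocks, ignoring the leftover symbols. The rate and leakage per symbol do not increase. By the law of large numbers, the excess-distortion probability at level $D+2\eta$ tends to zero. □

## Appendix D. Proof of Proposition 1

Since $\jmath$ and $d$ depend on $x$ only through $x_{\mathcal R}$, the conditional law of $X$ given $X_{\mathcal R}$ is the same under every $B_y$ as under $P$. Consequently, $B_yW$, $\bar\ell$, and the first linear program do not depend on $\mathcal E$. This proves the first assertion, and also shows that $\ell_{\mathcal R}=\mathbb E[\ell_{\mathcal E}|X_{\mathcal R},Y]$.

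Decompose a dual variable as $u=u_1(x_{\mathcal R})+u_2(x)$ with $\mathbb E[u_2|X_{\mathcal R}]=0$. The dual objective and constraints involve only $(u_1,\mu)$, and coincide with those for $\mathcal E=\mathcal R$. The residual is
$$(\ell_{\mathcal R}-u_1-\mu d)+(\ell_{\mathcal E}-\ell_{\mathcal R}-u_2).$$
The second bracket has mean zero given $(X_{\mathcal R},Y)$, so the two brackets are orthogonal under $q(y)B_y(x)$.

Over dual optimal solutions, the minimum second moment of the first bracket is $\sigma_{\mathcal R}^2$. That of the second is attained at $u_2=\mathbb E[\ell_{\mathcal E}-\ell_{\mathcal R}|X]$, which has mean zero given $X_{\mathcal R}$ and is therefore admissible. Adding the two minima proves the formula. □
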